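# A Short Proof of the Tracking Bound for Online Bayesian Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Bayesian calibration corrects a simulator with a discrepancy estimate that is updated as data arrive. The main theorem of Xu and Park [1] bounds the cumulative loss of this estimate relative to an arbitrary reference path. We give a simpler proof, in which the whole error path is treated as one vector and the bound follows from convexity and the nonnegativity of two squares. The proof needs no three-point identity, auxiliary parameter, case distinction, or one-step recursion. Under the same hypotheses, it also multiplies the initialization term by the contraction factor $\gamma<1$. A separate argument shows that neither of the resulting constants can be lowered without raising the other.

## 1 Introduction

A computer model rarely reproduces a physical system exactly, so Bayesian calibration estimates a discrepancy function together with the model parameters [2]. When the system drifts, the discrepancy must be tracked over time. Bayesian Recursive Projected Calibration (BRPC), introduced by Xu and Park [1], does this with a tempered Kalman update. Their Theorem 1 states that, if propagation is contractive, the excess loss of the update is controlled by the initial error and the squared variation of the reference path.

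Their proof [1, Appendix B.4], the only one we know, follows the usual analysis of mirror descent. Convexity bounds each excess loss by an inner product. A three-point identity converts that inner product into squared distances, and Young's inequality splits one of these distances again. The parameter in Young's inequality is then tuned so that the resulting recursion telescopes. The tuning fails at $\gamma=0$, which is handled separately.

The conversion to squared distances can be skipped. The original inner product already contains a negative multiple of the squared tracking error, and over the whole path this term absorbs both cross terms.

**Contributions.** **(i) A simpler proof.** We prove the tracking theorem from the definition of the update, at full generality and with a smaller initialization term (Theorem 1). The complete proof is Appendix A.1. **(ii) Optimal constants.** The equality cases of the two squares identify the worst instances, and we use them to determine all valid pairs of constants (Proposition 1). The proof of Theorem 1 does not depend on this second result.

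## 2 Related Work

**Online learning with dynamical models.** Hall and Willett [3] bound the regret of dynamic mirror descent by the deviation of a comparator from nonexpansive dynamics. They assume a bounded domain and Lipschitz losses, and their deviation is not squared. Yasini and Pelckmans [4] obtain worst-case bounds with squared drift for the prediction loss of the Kalman filter. Their proof also uses a parametrized Young inequality and telescoping.

**Optimization with switching costs.** The closest earlier result we know is Theorem 1 of Shi et al. [5], which builds on Goel et al. [6]. It treats $\mu$-strongly convex losses in a fixed Euclidean metric, with a linear forecast whose coefficient norms sum to $a$. For the unit-step proximal update and $a<1$, it gives the competitive ratio $(1+\mu)/(1-a^2+\mu)$. The factor $1/(1-\gamma)$ thus appears there as the limit $\mu\to0$ with $\gamma=a^2$.

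**Estimates on whole trajectories.** Jacobsen and Orabona [7] stack a comparator sequence into one vector to reduce dynamic regret to static regret. Absorbing cross terms into a negative quadratic term is the classical energy method, and its use on whole signals is familiar from input–output stability theory [8]. We claim neither device as new. Our contribution is to apply them to the BRPC bound. The opening step, stationarity combined with convexity, is standard and is shared with [1].

## 3 Problem Setup

We use the setting of [1, Section 4.2] and write $\eta>0$ for the tempering weight called $\eta_\delta$ there. The discrepancy state at batch $t$ lies in $\mathbb R^{n_t}$, where the dimension may vary with $t$. We are given a transition matrix $A_t\in\mathbb R^{n_t\times n_{t-1}}$ for each $t\ge1$ and a symmetric positive definite matrix $M_t$ for each $t\ge0$. Write $\|x\|_M^2=x^\top Mx$.

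A residual vector $r_t$, an observation matrix $G_t$, and a covariance $R_t\succ0$ define the convex loss $\ell_t(u)=\frac12\|r_t-G_tu\|^2_{R_t^{-1}}$. Starting from $m_0$, the discrepancy mean is updated by

$$
m_t=\operatorname*{arg\,min}_u\Big\{\eta\,\ell_t(u)+\tfrac12\|u-A_tm_{t-1}\|_{M_t}^2\Big\}. \tag{1}
$$

In BRPC, $M_t=P_t^{-1}$ is generated by the covariance recursion

$$
P_t=A_tC_{t-1}A_t^\top+Q_t,\qquad C_t^{-1}=P_t^{-1}+\eta\,G_t^\top R_t^{-1}G_t, \tag{2}
$$

where $Q_t\succeq0$ is the transition covariance. Our upper bounds do not use (2). They hold for every residual sequence, so they cover both the shared and the particle-specific versions of BRPC.

For a reference path $v_0,\dots,v_T$, define the excess loss, the initial error, and the variation by

$$
\mathrm{Reg}_T=\sum_{t=1}^T\{\ell_t(m_t)-\ell_t(v_t)\},\qquad
E_0=\|v_0-m_0\|_{M_0}^2,\qquad
V_T=\sum_{t=1}^T\|v_t-A_tv_{t-1}\|_{M_t}^2 .
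$$

## 4 Tracking Bounds for the Discrepancy Update

### 4.1 The tracking theorem

The only hypothesis is Assumption 1 of [1].

**Assumption 1 (Contractive propagation).** *For some $\gamma\in[0,1)$, we have $A_t^\top M_tA_t\preceq\gamma M_{t-1}$ at every $t\ge1$.*

**Theorem 1 (Tracking bound).** *If Assumption 1 holds, then every horizon $T$ and every reference path satisfy*

$$
\mathrm{Reg}_T\le\frac{\gamma}{2\eta}\,E_0+\frac{1}{2\eta(1-\gamma)}\,V_T. \tag{3}
$$

Theorem 1 of [1] is the same inequality with $E_0$ in place of $\gamma E_0$, so it follows from (3).

*Interpretation.* Convexity bounds $2\eta\,\mathrm{Reg}_T$ by two cross terms minus twice the total squared tracking error. The cross term from propagated error uses $1+\gamma$ of these two units. The remaining $1-\gamma$ absorbs the cross term from the variation, which explains the factor $1/(1-\gamma)$. Appendix A.1 gives the proof, and Table 1 compares it with the original.

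**Table 1.** Steps in the two proofs.

| Step | Xu and Park [1] | Appendix A.1 |
|---|---|---|
| Stationarity and convexity | Used | Used |
| Three-point identity | Used, with one square discarded | Not needed |
| Cross terms | Young's inequality with a tuned parameter | Two explicit squares |
| Time dependence | One-step recursion, then telescoping | One bound on the whole path |
| $\gamma=0$ | Separate case | Included |
| Coefficient of $E_0$ | $1/(2\eta)$ | $\gamma/(2\eta)$ |

### 4.2 Optimal constants

Fix $\gamma\in(0,1)$ and $\eta>0$. Call a pair $(\alpha,\beta)$ of nonnegative numbers *valid* if

$$
2\eta\,\mathrm{Reg}_T\le\alpha E_0+\beta V_T
$$

for all horizons, all instances satisfying Assumption 1, and all reference paths.

**Proposition 1 (All valid constants).** *Let $\kappa(s)=2-s-\gamma/s$. A pair $(\alpha,\beta)$ is valid if and only if*

$$
\alpha\ge\gamma/s\quad\text{and}\quad\beta\ge1/\kappa(s)
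$$

*for some $s\ge\sqrt\gamma$ with $\kappa(s)>0$. The condition is necessary even for scalar filters that obey (2).*

*Interpretation.* On this range of $s$, the function $\gamma/s$ is strictly decreasing and $1/\kappa(s)$ is strictly increasing. Theorem 1 is the case $s=1$, so neither of its constants can be improved alone. The choice $s=\sqrt\gamma$ gives the smallest possible variation coefficient:

$$
\mathrm{Reg}_T\le\frac{\sqrt\gamma}{2\eta}\,E_0+\frac{1+\sqrt\gamma}{4\eta(1-\gamma)}\,V_T .
$$

Both coefficients here are strictly smaller than those in [1]. The proof is in Appendix A.2.

## 5 Conclusion

The BRPC tracking bound follows from convexity and two squares once the error path is viewed as a single vector. The same two squares improve the initialization term and identify the instances on which the bound is tight.

## Appendix

**Appendix notation conventions.** A letter without a time index denotes a path $x=(x_1,\dots,x_T)$. Paths carry the inner product $\langle x,y\rangle=\sum_{t=1}^Tx_t^\top M_ty_t$ and the associated norm $\|x\|$.

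## A Proofs of the Tracking Bounds

### A.1 Proof of Theorem 1

*Proof.* Put $e_t=v_t-m_t$, $z_t=A_te_{t-1}$, and $d_t=v_t-A_tv_{t-1}$, so that $m_t-A_tm_{t-1}=z_t+d_t-e_t$ and $\|d\|^2=V_T$.

Stationarity in (1) gives $\eta\nabla\ell_t(m_t)=-M_t(z_t+d_t-e_t)$, and convexity gives $\ell_t(m_t)-\ell_t(v_t)\le-\nabla\ell_t(m_t)^\top e_t$. Hence

$$
2\eta\,\mathrm{Reg}_T\le2\langle z,e\rangle+2\langle d,e\rangle-2\|e\|^2. \tag{4}
$$

By Assumption 1, $\|z\|^2\le\gamma\sum_{t=0}^{T-1}\|e_t\|_{M_t}^2\le\gamma E_0+\gamma\|e\|^2$. Expanding $\|z-e\|^2\ge0$ and $\|d-(1-\gamma)e\|^2\ge0$ therefore yields

$$
2\langle z,e\rangle\le\gamma E_0+(1+\gamma)\|e\|^2,\qquad
2\langle d,e\rangle\le\frac{V_T}{1-\gamma}+(1-\gamma)\|e\|^2 .
$$

Insert these in (4). The multiples of $\|e\|^2$ cancel, leaving (3). ∎

### A.2 Proof of Proposition 1

*Proof.* Keep the notation of Appendix A.1 and put $\rho=\sqrt\gamma$. Fix $s\ge\rho$ with $\kappa=\kappa(s)>0$.

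**Sufficiency.** Expanding $\|z-se\|^2\ge0$ and $\|d-\kappa e\|^2\ge0$ gives

$$
2\langle z,e\rangle\le\frac{\|z\|^2}{s}+s\|e\|^2,\qquad
2\langle d,e\rangle\le\frac{V_T}{\kappa}+\kappa\|e\|^2. \tag{5}
$$

Insert these in (4) and use $\|z\|^2\le\gamma E_0+\gamma\|e\|^2$. Since $\gamma/s+s+\kappa=2$, we obtain $2\eta\,\mathrm{Reg}_T\le(\gamma/s)E_0+V_T/\kappa$.

**Necessity.** We construct a scalar filter for which both squares vanish. For $R>0$, put $c=R/(R+\eta)$ and take

$$
A_t=\rho,\quad G_t=1,\quad R_t=R,\quad Q_t=1-\gamma c,\quad P_0=1,\quad C_0=c .
$$

Recursion (2) gives $P_t=1$ and $C_t=c$ for all $t$. Thus $M_t=1$, and Assumption 1 holds with equality. Set $v_0=1$ and $m_0=0$, and for $t\ge1$ define

$$
e_t=(\rho/s)^t,\qquad v_t=\rho v_{t-1}+\kappa e_t,\qquad m_t=v_t-e_t,\qquad
r_t=m_t+\frac R\eta\,(m_t-\rho m_{t-1}).
$$

This choice of $r_t$ makes $m_t$ the stationary point of the strictly convex objective in (1), so $(m_t)$ is the output of the filter.

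We have $E_0=1$, $z=se$, and $d=\kappa e$, so both inequalities in (5) are equalities. Also, $\|z\|^2=\gamma(1-e_T^2+\|e\|^2)$. Since $\ell_t''=1/R$, the right side of (4) exceeds the left side by exactly $(\eta/R)\|e\|^2$. Consequently,

$$
2\eta\,\mathrm{Reg}_T=\frac\gamma s\,(1-e_T^2)+\frac{V_T}{\kappa}-\frac\eta R\,\|e\|^2 .
$$

Neither $e$ nor $V_T$ depends on $R$. Letting $R\to\infty$ shows that every valid pair satisfies

$$
\frac\gamma s\Big(1-(\rho/s)^{2T}\Big)+\Big(\frac1{\kappa(s)}-\beta\Big)V_T\le\alpha . \tag{6}
$$

For $s=\rho$, we have $\kappa(\rho)=2(1-\rho)>0$ and $V_T=\kappa(\rho)^2T$. Letting $T\to\infty$ in (6) forces $\beta\ge1/\kappa(\rho)$. On $[\rho,\infty)$, the function $\kappa$ is continuous and strictly decreases to $-\infty$. Hence $\beta=1/\kappa(s_\star)$ for some $s_\star\ge\rho$.

Now take $s>s_\star$ with $\kappa(s)>0$. The second term in (6) is nonnegative and $\rho/s<1$, so letting $T\to\infty$ gives $\alpha\ge\gamma/s$. Letting $s\downarrow s_\star$ gives $\alpha\ge\gamma/s_\star$, as required. ∎

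## B Limitations and Scope

As in [1], the bound concerns the loss after each batch has been assimilated, and it is conditional on the residual sequence. We do not revisit the restart guarantees of [1] or its supplementary result on local joint tracking of parameters and discrepancy.

Proposition 1 concerns constants that are uniform over the observation model. Its extremal instances have large $R_t$, and better constants may hold when every batch is informative. In the other direction, Appendix A.1 uses only that $\ell_t$ is convex and differentiable, so Theorem 1 holds for all such losses.
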